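# THE RELAXATION METHOD AND COPOSITIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $G=(g_{ij})$ be a real symmetric $m\times m$ matrix with positive diagonal, and consider the system

$$z=Gy+b\geqslant 0. \tag{1.1}$$

In the relaxation method one selects the most negative residual $z_i$, increases $y_i$ until this residual vanishes, and repeats. Agmon (**1**, Theorem 5) proved that if $G$ is positive semi-definite and (1.1) is consistent, then the iterates tend to a solution $y$, and

$$|y^{(\nu)}-y|\leqslant K\,|y^{(0)}-y|\,\theta^{\nu}, \tag{1.2}$$

where $K$ and $\theta<1$ depend only on $G$. His proof factors $G$ as $AA^*$ and turns each step into an orthogonal projection. The procedure itself makes no use of this factorization. We therefore ask: for which symmetric matrices is the theorem true?

For equations the corresponding question has a classical answer. The cyclic process converges for all consistent systems and all starting points only if $G$ is positive semi-definite (**19**; **17**; **11**). For inequalities the question does not seem to have been raised, and the answer is different.

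Recall that $G$ is *copositive* if $w\cdot Gw\geqslant0$ for all $w\geqslant0$. A vector $u\geqslant 0$ with $u\neq0$ and $u\cdot Gu=0$ is then called a *zero* of $G$. A copositive matrix is *copositive-plus* (**12**) if $Gu=0$ for every zero, and *strictly copositive* if it has no zeros. We shall prove that **Agmon's theorem holds for a symmetric matrix with positive diagonal if and only if the matrix is copositive-plus.** His form of the rate survives, although the Euclidean interpretation does not.

Each of the three classes is in fact characterized by the behavior of the method, with $b$ and $y^{(0)}$ ranging over all vectors:

- the residuals are always bounded below if and only if $G$ is copositive;
- the residuals are always bounded if and only if $G$ is copositive-plus;
- the iterates always converge if and only if $G$ is strictly copositive.

These statements also hold for systematic relaxation, and for over and under relaxation with factors in a compact subinterval of $(0,2)$. The underlying bounds hold for every order of the steps. For the factor $2$, every sequence of steps terminates if and only if $G$ is strictly copositive. In that case we bound the number of steps independently of $b$, and show that the bound is of the right form.

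In the semi-definite case, results of these kinds are known. We mention the rates of Goffin (**6**), the boundedness theorems of Block and Levin (**3**) and of Amaldi and Hauser (**2**), and the finite length theorem of Güntürk and Thao for subspaces (**7**). For reflections there are the termination theorem of Motzkin and Schoenberg (**15**) and the uniform bounds for billiards (**20**; **4**). These results rest on a positive definite metric. From this literature we borrow the device of induction on the set of indices in use.

The closest work on indefinite matrices concerns a different process, projected relaxation for the symmetric complementarity problem, in which the unknowns may also decrease. Mangasarian (**14**) studied it under copositivity assumptions, Pang (**18**) gave necessary and sufficient conditions for its convergence, and Luo and Tseng (**13**) proved asymptotic linear convergence when the objective is bounded below. That process does not satisfy a uniform estimate (1.2). For the strictly copositive matrix with $g_{11}=g_{22}=1$, $g_{12}=2$, and for $b=(-3,-3)$, it can linger arbitrarily long near the saddle point $(1,1)$ before converging elsewhere.

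**2. Preliminary remarks and lemmas.** We write $\|w\|=\sum|w_i|$ and $a^-=\max(0,-a)$, and denote by $\mathbf 1$ the vector of ones. The *violation* of $z$ is $\delta(z)=\max_i z_i^-$. Fix $0\leqslant\beta<1$. A *run* is a sequence

$$y^{(\nu+1)}=y^{(\nu)}+t_\nu e_{i_\nu},\qquad t_\nu=\lambda_\nu\,(z^{(\nu)}_{i_\nu})^-/g_{i_\nu i_\nu},\qquad |\lambda_\nu-1|\leqslant\beta, \tag{2.1}$$

where $z^{(\nu)}=Gy^{(\nu)}+b$ and the indices $i_\nu$ are arbitrary. Its *length* is $\sum t_\nu$. We put $\delta_\nu=\delta(z^{(\nu)})$.

Replacing $y_i$ by $g_{ii}^{1/2}y_i$ and $z_i$ by $g_{ii}^{-1/2}z_i$ carries runs into runs and preserves the three classes of matrices. We shall therefore assume that $g_{ii}=1$. After this change the rule of the most negative residual satisfies

$$(z^{(\nu)}_{i_\nu})^-\geqslant\rho\,\delta_\nu, \tag{2.2}$$

where $\rho^2$ is the ratio of the least to the greatest original diagonal element. We put $\Gamma=\max|g_{ij}|$.

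A run is *regular* if there are $p$ and $\kappa$ such that

$$\delta_\nu\leqslant\kappa\,(t_\nu+\dots+t_{\nu+p-1})\qquad(\nu=0,1,\dots). \tag{2.3}$$

Runs satisfying (2.2) are regular with $p=1$. Systematic (cyclic) runs are regular with $p=m$. Indeed, if the index which is most violated at time $\nu$ is next visited at time $k$, then $\delta_\nu\leqslant \Gamma(t_\nu+\dots+t_{k-1})+t_k/(1-\beta)$. The limit of a convergent regular run is a solution, by (2.3).

Let

$$f_z(w)=z\cdot w+\tfrac12\,w\cdot Gw,\qquad\text{so that}\qquad f_z(w+w')=f_z(w)+f_{z+Gw}(w'). \tag{2.4}$$

For a single step from the residual $z$ we have

$$f_z(te_i)=-\tfrac12\lambda(2-\lambda)(z_i^-)^2=-\Big(\frac1\lambda-\frac12\Big)t^2\leqslant-\sigma t^2,\qquad \sigma=\frac{1-\beta}{2(1+\beta)}. \tag{2.5}$$

Hence, if consecutive steps starting from $z$ have total increment $w$, then

$$f_z(w)\leqslant-\sigma\sum t_\nu^2. \tag{2.6}$$

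From here to the end of §4, $G$ is copositive. Testing with $e_i+e_j$ gives $g_{ij}\geqslant-1$. A zero $u$ minimizes the quadratic form on the orthant, so that

$$Gu\geqslant0,\qquad (Gu)_i=0\ \text{ on the support of }u. \tag{2.7}$$

Let $U$ be the set of finite sums of zeros, including $0$, and for $a\geqslant 0$ put

$$U(a)=\{v+u:\ v\geqslant0,\ \|v\|\leqslant a,\ u\in U\}.$$

Then $U(a)+U(a')\subset U(a+a')$, and

$$Gw\geqslant-a\mathbf 1\qquad(w\in U(a)). \tag{2.8}$$

For a non-empty set $S$ of indices, let $\gamma_S$ be the minimum of $w\cdot Gw$ over the $w\geqslant0$ which are supported in $S$ and have $\|w\|=1$. Let $\gamma$ be the least of those $\gamma_S$ which are positive. We have $0<\gamma\leqslant1$, and $\gamma$ does not decrease on passing to a principal submatrix $G_S$.

The first lemma uses a familiar way of splitting off zeros (compare **9**).

LEMMA 2.1. *Every $w\geqslant0$ can be written as $v+u$, where $v\geqslant0$, $u\in U$ and $v\cdot Gv\geqslant\gamma\|v\|^2$. If $a\geqslant0$ and $(Gw)_i\leqslant a$ on the support of $w$, then $w\in U(a/\gamma)$.*

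*Proof.* If the support of $w$ carries a zero, subtract the largest multiple of that zero which leaves a non-negative vector. The support shrinks. After finitely many subtractions we reach a vector $v$ whose support carries no zero, and the first statement follows. Under the additional hypothesis, (2.7) gives $\gamma\|v\|^2\leqslant v\cdot Gv\leqslant v\cdot Gw\leqslant a\|v\|$.

Call $z$ *admissible* if $z\cdot u\geqslant0$ for every zero $u$. Non-negative vectors are admissible. By (2.7), if $z$ is admissible then so is $z+Gw$ for every $w\geqslant0$. The restriction of an admissible vector to $S$ is admissible for $G_S$.

In place of the distance from the set of solutions we shall use

$$V(z)=\sup_{w\geqslant0}\,\big(-f_z(w)\big)\geqslant0 .$$

Its finiteness for admissible $z$ is a case of a theorem of Eaves (**5**). We need a quantitative form.

LEMMA 2.2. *The function $V$ is non-increasing in each coordinate. If $z$ is admissible, then*

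$$V(z+Gw)\leqslant V(z)+f_z(w)\qquad(w\geqslant0), \tag{2.9}$$

$$\tfrac12\,\delta(z)^2\leqslant V(z)\leqslant\frac{\delta(z)^2}{2\gamma}. \tag{2.10}$$

*Proof.* Monotonicity is clear, and (2.9) follows from (2.4). The lower bound in (2.10) is obtained by taking $w=z_i^-e_i$. For the upper bound, decompose $w\geqslant0$ as in Lemma 2.1. The quantities $z\cdot u$, $v\cdot Gu$ and $u\cdot Gu$ are all non-negative, so that

$$f_z(w)\geqslant f_z(v)\geqslant\tfrac12\gamma\|v\|^2-\delta(z)\|v\|\geqslant-\frac{\delta(z)^2}{2\gamma}.$$

When $G=AA^*$, duality shows that $2V(z)$ is the squared distance of $x=A^*y$ from the polyhedron $Ax+b\geqslant0$. Thus (2.10) extends the error bound of Agmon (**1**, §3) and Hoffman (**10**), with $\gamma$ in the role of Agmon's $\mu^2$.

**3. The relaxation method for a copositive matrix.** We first treat the rule of the most negative residual.

THEOREM 3. *Let $G$ be copositive and $z^{(0)}$ admissible. Every run satisfying* (2.2) *converges to a solution $y$ of* (1.1), *and*

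$$\|y^{(\nu)}-y\|\leqslant K\,\|y^{(0)}-y\|\,\theta^\nu, \tag{3.1}$$

*where*

$$\theta=\sqrt{1-(1-\beta^2)\rho^2\gamma},\qquad K=\frac{1+\beta}{(1-\beta)\,\rho\,\gamma^{1/2}(1-\theta)}.$$

*If $G$ is copositive-plus, this applies to every consistent system and every starting point.*

*Proof.* All the $z^{(\nu)}$ are admissible. Writing $V_\nu=V(z^{(\nu)})$, we obtain from (2.9), (2.5), (2.2) and (2.10)

$$V_{\nu+1}\leqslant V_\nu-\tfrac12(1-\beta^2)\rho^2\delta_\nu^2\leqslant\theta^2V_\nu .$$

Hence $\delta_\nu\leqslant\gamma^{-1/2}\theta^\nu\delta_0$, by (2.10). Since $t_\nu\leqslant(1+\beta)\delta_\nu$, the run converges to a solution $y$, and

$$\|y-y^{(\nu)}\|=\sum_{k\geqslant\nu}t_k\leqslant\frac{(1+\beta)\,\delta_0\,\theta^\nu}{\gamma^{1/2}(1-\theta)} .$$

On the other hand $\|y-y^{(0)}\|\geqslant t_0\geqslant(1-\beta)\rho\,\delta_0$. This proves (3.1).

Now let $G$ be copositive-plus and let $y^*$ be a solution. For every zero $u$ we have $Gu=0$, and so $u\cdot z^{(0)}=u\cdot(Gy^*+b)\geqslant0$. Thus $z^{(0)}$ is admissible.

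By the equivalence of norms, (3.1) gives (1.2) in the original variables.

The theorem also explains the meaning of admissibility. The vector $z^{(0)}$ is admissible if and only if, for every $S$, the inequalities with index in $S$ can be satisfied by increasing only the unknowns with index in $S$. In one direction, apply Theorem 3 to $G_S$. In the other, note that such increases leave $z\cdot u$ unchanged when $u$ is a zero with support $S$.

**4. More general procedures.** We now allow the indices to be chosen in any order. In this section $c$ and $C$, with or without subscripts, denote positive constants depending only on $G$ and $\beta$. Their values may change from one occurrence to the next.

Discard the steps with $t_\nu=0$. A *segment* is a finite string of consecutive steps, and its *support* is the set of indices which it uses. A segment with support $S$ can be cut, starting from the left, into shortest pieces which use every index of $S$. We call these pieces its *rounds*. There is left over a *remainder*, possibly empty, with smaller support. Each round consists of a segment with smaller support followed by one step.

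LEMMA 4.1. *There is a constant $M=M(G,\beta)$ with the following property. If no step of a segment exceeds $T$, then its increment lies in $U(MT)$, and for each $i$ in its support*

$$z_i\leqslant MT\ \text{ at the beginning},\qquad z_i\geqslant-MT\ \text{ at the end}. \tag{4.1}$$

*Proof.* We prove the statement about the increment by induction on the size of the support $S$. It is trivial for the empty segment. By the induction hypothesis there is a constant $a$ such that every segment lying within a round, or within the remainder, has its increment in $U(aT)$.

Put $h=1/(1-\beta)$. Just before a step with index $i$ we have $z_i<0$, and just after it $z_i\geqslant-hT$. It follows from (2.8) that, for all $i\in S$,

$$z_i\leqslant aT\ \text{ at the beginning of a round},\qquad z_i\geqslant-(a+h)T\ \text{ at its end}.$$

If there are at least two rounds, let $w$ be the increment between the end of the first and the beginning of the last. Then $(Gw)_i\leqslant(2a+h)T$ on $S$, so that $w\in U((2a+h)T/\gamma)$ by Lemma 2.1. Adding the first round, the last round and the remainder, we obtain the statement with the constant $3a+(2a+h)/\gamma$. This constant also serves when there is only one round.

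The argument just applied to a round now applies to any segment. It gives (4.1) after the constant has been increased by $h$.

For $J\subset\{1,\dots,m\}$, let $V_J(z)$ denote the function $V$ of the matrix $G_J$, evaluated at the restriction of $z$ to $J$. Lemma 2.2 holds for $V_J$ with the same $\gamma$.

THEOREM 4.1. *Let $G$ be copositive. If $z^{(0)}$ is admissible, then every run has length at most $C\delta_0$. Every regular run then converges to a solution and satisfies an estimate* (3.1) *whose constants depend only on $G$, $\beta$, $p$ and $\kappa$. If $z^{(0)}$ is not admissible, some run has infinite length.*

*Proof.* Let $z^{(0)}$ be admissible. We show by induction on $s$ that a segment with $s$ indices and largest step $T$ has length at most $C_sT$.

Let $S$ be its support, and let $T_1,\dots,T_k$ be the largest steps of its rounds. By the induction hypothesis its length is at most

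$$(C_{s-1}+1)\sum_j T_j+C_{s-1}T .$$

At the end of the $j$th round, (4.1) and (2.10) give $V_S(z)\leqslant M^2T_j^2/(2\gamma)$. The later steps of the segment have indices in $S$. Hence (2.6) gives

$$\sigma\sum_{l>j}T_l^2\leqslant \frac{M^2T_j^2}{2\gamma}.$$

Put $E_j=\sum_{l\geqslant j}T_l^2$ and $D=1+M^2/(2\sigma\gamma)$. Then $E_j\leqslant DT_j^2$, and so $E_{j+1}\leqslant(1-1/D)E_j$. Consequently

$$\sum_j T_j\leqslant\sum_j E_j^{1/2}\leqslant2D\,E_1^{1/2}\leqslant2D^{3/2}T,$$

which completes the induction. Every step of the run satisfies $\sigma t_\nu^2\leqslant V(z^{(0)})\leqslant\delta_0^2/(2\gamma)$, and the bound on the length follows.

Let $W_\nu=\sum_{k\geqslant\nu}t_k$. For a regular run, the bound just proved, applied from time $\nu$, gives

$$W_\nu\leqslant C\delta_\nu\leqslant C\kappa\,(W_\nu-W_{\nu+p}).$$

This is the required geometric decrease.

Finally, suppose that $z^{(0)}\cdot u<0$ for a zero $u$. Steps with indices in the support of $u$ do not change $z\cdot u$. Among these indices there is therefore always one with $z_i^-\geqslant|z^{(0)}\cdot u|/\|u\|$. Choosing it at each step gives a run of infinite length.

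The next theorem requires neither admissibility nor consistency.

THEOREM 4.2. *Let $G$ be copositive and $b$ arbitrary. Along every run*

$$y^{(\nu)}-y^{(0)}\in U(C\delta_0). \tag{4.2}$$

*In particular $z^{(\nu)}\geqslant z^{(0)}-C\delta_0\mathbf 1$. If $G$ is copositive-plus, then $\|z^{(\nu)}-z^{(0)}\|\leqslant C\delta_0$.*

*Proof.* Put $d=\delta_0$, which we may assume positive, and let $\bar z=z+d\mathbf 1$. Since $\bar z^{(0)}\geqslant0$, all the $\bar z^{(\nu)}$ are admissible. For a segment whose support is contained in $J$, let $\Delta_J$ be the change of $V_J(\bar z)$ from its beginning to its end. We need two estimates.

First, for a single step of size $t$, (2.9) and (2.5) give

$$\Delta_J\leqslant dt-\sigma t^2\leqslant-\tfrac12\sigma t^2+\frac{d^2}{2\sigma}. \tag{4.3}$$

Second, for a segment none of whose steps exceeds $T$,

$$\Delta_J\leqslant C\,T(T+d). \tag{4.4}$$

To see this, write its increment as $v+u$ with $v\geqslant 0$, $\|v\|\leqslant MT$ and $u\in U$. Both vectors are supported in the support of the segment. Let $z$ be the residual at its beginning. As $Gu\geqslant0$, Lemma 2.2 gives

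$$V_J(\bar z+Gv+Gu)\leqslant V_J(\bar z+Gv)\leqslant V_J(\bar z)+f_{\bar z}(v).$$

By (4.1), $f_{\bar z}(v)\leqslant(MT+d)MT+\frac12\Gamma M^2T^2$, which proves (4.4).

We now claim that every segment with $s$ indices and largest step $T$ satisfies

$$\Delta_J\leqslant-c_sT^2+C_sd^2 \tag{4.5}$$

for each $J$ containing its support $S$. We use induction on $s$, starting from the empty segment. By the induction hypothesis and (4.3), there are constants $c',C'$ such that each round, and also the remainder, satisfies

$$\Delta_J\leqslant-c'T_j^2+C'd^2\qquad(J\supset S), \tag{4.6}$$

where $T_j$ is its own largest step. Call a round *long* if $c'T_j^2\geqslant2C'd^2$, and *short* otherwise. A long round has $\Delta_J\leqslant-\frac12c'T_j^2$.

At the end of a short round we have $V_S(\bar z)\leqslant Cd^2$, by (4.1) and (2.10). Each of the long rounds which follow it, up to the next short one, lowers the non-negative quantity $V_S(\bar z)$ by at least $\frac12c'T_j^2$. Hence these rounds also have $T_j\leqslant Cd$.

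The segment thus falls into three parts, any of which may be empty:

(a) the long rounds preceding the first short one;

(b) all the other rounds, in which no step exceeds $Cd$;

(c) the remainder.

Apply the estimate for long rounds to (a), apply (4.4) to (b) as a whole, and apply (4.6) to (c). If $T_*$ denotes the largest step in (a) and (c), the sum of these estimates is $\Delta_J\leqslant-\frac12c'T_*^2+Cd^2$. Since $T^2\leqslant T_*^2+Cd^2$, (4.5) follows.

Apply (4.5) to the first $\nu$ steps, with $J$ the set of all indices. Since $V(\bar z^{(0)})=0$ and $V\geqslant0$, no step exceeds $Cd$. Lemma 4.1 now gives (4.2). The remaining statements follow from (2.8), and from the fact that $Gu=0$ on $U$ when $G$ is copositive-plus.

**5. The equivalence of convergence and copositivity.** We return to an arbitrary symmetric $G$ with positive diagonal, normalized as before. Two lemmas supply the converses.

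LEMMA 5.1. *Suppose that $G$ is not copositive. Take $b=0$, so that* (1.1) *is consistent, and take $y^{(0)}\geqslant0$ with $y^{(0)}\cdot Gy^{(0)}<0$. Along every regular run, $\delta_\nu$ tends to infinity at least geometrically.*

*Proof.* The polyhedron $\{y\geqslant0,\ Gy\geqslant-\mathbf 1\}$ is the sum of a bounded polytope $P$, lying in the orthant, and the cone $\{u\geqslant0,\ Gu\geqslant0\}$. Thus every $y\geqslant0$ has the form $\delta(Gy)\,v+u$, with $v\in P$ and $u$ in this cone. Since $v\cdot Gu\geqslant0$ and $u\cdot Gu\geqslant0$, we obtain

$$-y\cdot Gy\leqslant C\,\delta(Gy)^2\qquad(y\geqslant0), \tag{5.1}$$

with $C>0$ depending only on $G$.

Put $F_\nu=-y^{(\nu)}\cdot Gy^{(\nu)}$. By (2.5), $F_{\nu+1}\geqslant F_\nu+2\sigma t_\nu^2$. By (2.3) and (5.1),

$$F_{\nu+p}\geqslant F_\nu+\frac{2\sigma\delta_\nu^2}{p\kappa^2}\geqslant\Big(1+\frac{2\sigma}{Cp\kappa^2}\Big)F_\nu .$$

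As $F_0>0$ and $\delta_\nu^2\geqslant F_\nu/C$, the lemma follows.

LEMMA 5.2. *Suppose that $G$ is copositive but not copositive-plus. There is a consistent system* (1.1) *such that, along every regular run from $y^{(0)}=0$, one of the residuals tends to $+\infty$.*

*Proof.* Choose a zero $u$, with support $S$, and an index $j$ such that $(Gu)_j>0$. Put

$$b_i=-g_{ij}\quad(i\in S),\qquad b_i=B\quad(i\notin S),$$

where $B\geqslant1$. Then $e_j$ is a solution. Also $\delta_0\leqslant\Gamma$, whatever the value of $B$.

By Theorem 4.2, $z_i^{(\nu)}\geqslant B-C\Gamma$ for $i\notin S$. Take $B>C\Gamma$. Then only the unknowns with index in $S$ ever change, and (2.7) gives

$$u\cdot z^{(\nu)}=u\cdot b=-(Gu)_j<0 .$$

Thus $\delta_\nu$ is bounded away from zero, and a regular run has $\sum t_\nu^2=\infty$. Since $y^{(\nu)}\geqslant0$ is supported in $S$, copositivity and (2.6) give

$$-(Gy^{(\nu)})_j=b\cdot y^{(\nu)}\leqslant f_b(y^{(\nu)})\leqslant-\sigma\sum_{k<\nu}t_k^2\longrightarrow-\infty .$$

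We can now state the main result.

THEOREM 5. *Let $G$ be symmetric with positive diagonal. Fix $\beta<1$ and any rule which assigns a regular run to each $b$ and $y^{(0)}$, for instance the rule of the most negative residual or the systematic rule.*

(i) *The residuals are bounded below for all $b$ and $y^{(0)}$ if and only if $G$ is copositive.*

(ii) *The following are equivalent: the iterates converge for every consistent system and every $y^{(0)}$; the residuals are bounded for all $b$ and $y^{(0)}$; $G$ is copositive-plus. For the two rules just named, an estimate* (1.2) *then holds for all consistent systems, with constants depending only on $G$ and $\beta$.*

(iii) *The iterates converge for all $b$ and $y^{(0)}$ if and only if $G$ is strictly copositive.*

*Proof.* Statement (i) follows from Theorem 4.2 and Lemma 5.1.

If $G$ is copositive-plus, the assertions of (ii) follow from Theorems 3, 4.1 and 4.2. If it is not, Lemma 5.1 or Lemma 5.2 provides a consistent system whose residuals are unbounded.

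If $G$ is strictly copositive, every vector is admissible and Theorem 4.1 applies. Conversely, suppose that the iterates always converge. By (ii), $G$ is copositive-plus. If it had a zero $u$, then $Gu=0$, and the system with $b=-\mathbf 1$ would be inconsistent. No regular run for that system could converge. This proves (iii).

We add three remarks.

(a) The theorem cannot be reduced to the semi-definite case by discarding a non-negative part of the matrix. Horn's $5\times5$ matrix (**8**), increased by a small positive multiple of the identity, is strictly copositive. It is not the sum of a positive semi-definite matrix and a non-negative one.

(b) It is coNP-hard to decide whether Agmon's theorem holds for a given symmetric integer matrix with positive diagonal. Let $N$ be the adjacency matrix of a graph with independence number $\alpha$. By the theorem of Motzkin and Straus (**16**), the minimum of $w\cdot(I+N)w$ on the unit simplex is $1/\alpha$. For an integer $k\geqslant1$, the matrix $(2k+1)(I+N)-2\cdot\mathbf 1\mathbf 1^*$ is therefore strictly copositive if $\alpha\leqslant k$, and not copositive otherwise.

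(c) Symmetry cannot be dropped. The matrix with rows $(1,6,-5)$, $(-5,1,6)$, $(6,-5,1)$ has a positive definite symmetric part, so all its systems are consistent. With $\lambda_\nu=1$, however, three forced steps carry the residual $(-1,3,0)$ through $(0,-2,6)$ and $(12,0,-4)$ to $(-8,24,0)$.

**6. The method of reflection.** It remains to consider (2.1) with $\lambda_\nu=2$. We call a step with $t_\nu>0$ a *reflection*; it changes the sign of a negative residual. For semi-definite $G$ this is the process of (**15**). For Cartan matrices it is the numbers game of Mozes (**21**). The equalities in (2.5) still hold, so that every string of reflections, starting from $z$ and having increment $w$, satisfies

$$f_z(w)=0. \tag{6.1}$$

THEOREM 6.1. *Let $G$ be symmetric with unit diagonal. If $G$ is strictly copositive, then for all $b$ and $y^{(0)}$, and in any order, fewer than*

$$(2+4/\gamma)^m$$

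*reflections can be made. Otherwise there are a consistent system and a starting point from which no sequence of reflections reaches a solution.*

*Proof.* Let $G$ be strictly copositive. Consider a non-empty segment with increment $w$, leading from $z$ to $z'=z+Gw$. By (6.1),

$$-z\cdot w=z'\cdot w=\tfrac12\,w\cdot Gw\geqslant\tfrac12\gamma\|w\|^2 .$$

Hence its support contains indices $i$ and $j$ with

$$z_i\leqslant-\tfrac12\gamma\|w\|,\qquad z'_j\geqslant\tfrac12\gamma\|w\|. \tag{6.2}$$

Now take a segment with support $S$ and length $\Lambda$, and one of its rounds, of length $\ell$. Each $z_i$ with $i\in S$ passes from negative to positive during the round, and a step of size $t$ lowers no residual by more than $t$. Therefore $z_i\leqslant\ell$ at the beginning of the round and $z_i\geqslant-\ell$ at its end, for all $i\in S$.

By (6.2), the part of the segment preceding the round and the part following it each have length at most $2\ell/\gamma$. Thus $\Lambda\leqslant(1+4/\gamma)\ell$ for every round, and there are at most $1+4/\gamma$ rounds. If $N_s$ is the greatest number of reflections in a segment with at most $s$ indices, we obtain

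$$N_s+1\leqslant(2+4/\gamma)(N_{s-1}+1),\qquad N_0=0 .$$

This proves the bound.

If $G$ is not copositive, use the data of Lemma 5.1. By (6.1), $y\cdot Gy$ keeps its negative value. Since $y\geqslant0$, we never have $Gy\geqslant0$.

Finally, let $G$ be copositive and let $u$ be a zero, with support $S$. The matrix $G_S$ is positive semi-definite. Indeed, for $x$ supported in $S$ and large $r$ we have $x+ru\geqslant0$ and $(x+ru)\cdot G(x+ru)=x\cdot Gx$.

Choose $j\in S$, and put $y^{(0)}=0$, $b_i=-g_{ij}$ on $S$, and $b_i=2$ elsewhere. Then $e_j$ is a solution. As long as $y$ is supported in $S$, (6.1) and the Cauchy–Schwarz inequality give

$$y\cdot Gy=2(Gy)_j\leqslant2(y\cdot Gy)^{1/2},$$

so that $y\cdot Gy\leqslant4$. Copositivity, applied to $y+re_i$ for $r\geqslant0$, gives $(Gy)_i\geqslant-(y\cdot Gy)^{1/2}\geqslant-2$. No index outside $S$ is therefore ever used.

On $S$ the residual equals $G_S(y-e_j)$. It is orthogonal to $u$, and it is not zero, because $(y-e_j)\cdot G(y-e_j)=1$. It thus always has a negative coordinate.

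We show lastly that the exponent of $1/\gamma$ must grow linearly with $m$, even for definite matrices.

THEOREM 6.2. *Let $m$ and $k$ be even positive integers. There is a positive definite matrix of order $m$, with unit diagonal and $\gamma\geqslant3/(mk^2)$, for which some system admits a sequence of*

$$(k+1)^{m/2}-1\ \geqslant\ \big(3/(m\gamma)\big)^{m/4}$$

*reflections.*

*Proof.* We first use non-symmetric matrices $B$ with unit diagonal. A reflection again replaces $z$ by $z+tBe_i$, where $t=-2z_i>0$.

Put $\varphi=\pi/k$. Let $B_1$ be the symmetric matrix of order $2$ with off-diagonal element $-\cos\varphi$, and let $\zeta_1=(-1,-1)$. Starting from $\zeta_1$, alternate reflections satisfy $t_{j+1}=2t_j\cos\varphi-t_{j-1}$, and their sizes are

$$t_j=\frac{2\sin(j-\frac12)\varphi}{\sin\frac12\varphi}>0\qquad(j=1,\dots,k).$$

These $k$ reflections lead to $-\zeta_1$. Define recursively

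$$B_{r+1}=\begin{pmatrix}B_r&\zeta_r\ \ \zeta_r\\0&B_1\end{pmatrix},\qquad \zeta_{r+1}=(\zeta_r,\zeta_1).$$

We claim that a sequence of $(k+1)^r-1$ reflections for $B_r$ carries $\zeta_r$ into $-\zeta_r$. Assume this for $r$. By homogeneity the same sequence carries $s\zeta_r$ into $-s\zeta_r$ for every $s>0$, and in $B_{r+1}$ it does not affect the last two coordinates. The numbers

$$s_j=\frac{2\sin j\varphi}{\sin\varphi}+(-1)^j\qquad(j=0,\dots,k)$$

are positive and satisfy $s_0=s_k=1$ and $s_{j-1}+s_j=t_j$.

Perform the old sequence $k+1$ times, inserting between successive repetitions the $k$ reflections of the last two coordinates. The $j$th of these changes the first block from $-s_{j-1}\zeta_r$ to $s_j\zeta_r$, so that the next repetition is possible. We end at $-\zeta_{r+1}$ after $(k+1)^{r+1}-1$ reflections. This proves the claim.

Now let $r=m/2$. The matrix $B=B_r$ is block upper triangular, with $r$ diagonal blocks equal to $B_1$. For $i$ in the $a$th block put $d_i=\eta^{r-a}$, where $\eta>0$, and let $D=\operatorname{diag}(d_i)$. Let $G$ be the symmetric matrix which agrees with $DB$ in and above the diagonal blocks.

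Reflections for $G$, expressed in terms of $D^{-1}z$, are reflections for $D^{-1}G$, and $D^{-1}G\to B$ as $\eta\to0$. The sequence constructed above depends on finitely many strict inequalities. It can therefore be performed for $G$, starting from $z=D\zeta_r$, when $\eta$ is small.

At the same time the normalized matrix $D^{-1/2}GD^{-1/2}$ tends to the direct sum of $r$ copies of $B_1$. This sum is positive definite and has $\gamma=(1-\cos\varphi)/m\geqslant4/(mk^2)$. The theorem follows by continuity.

We do not know the exact exponent, which by Theorems 6.1 and 6.2 lies between $m/4$ and $m$ for even $m$.

## References

1. S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., *6* (1954), 382–392.
2. E. Amaldi and R. Hauser, *Boundedness theorems for the relaxation method*, Math. Oper. Res., *30* (2005), 939–955.
3. H. D. Block and S. A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc., *26* (1970), 229–235.
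4. D. Burago, S. Ferleger and A. Kononenko, *Uniform estimates on the number of collisions in semi-dispersing billiards*, Ann. of Math., *147* (1998), 695–708.
5. B. C. Eaves, *On quadratic programming*, Management Sci., *17* (1971), 698–711.
6. J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., *5* (1980), 388–414.
7. C. S. Güntürk and N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements*, arXiv:1901.07516.
8. M. Hall and M. Newman, *Copositive and completely positive quadratic forms*, Proc. Cambridge Philos. Soc., *59* (1963), 329–339.
9. R. Hildebrand, *Minimal zeros of copositive matrices*, Linear Algebra Appl., *459* (2014), 154–174.
10. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, *49* (1952), 263–265.
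11. H. B. Keller, *On the solution of singular and semidefinite linear systems by iteration*, SIAM J. Numer. Anal., *2* (1965), 281–290.
12. C. E. Lemke, *Bimatrix equilibrium points and mathematical programming*, Management Sci., *11* (1965), 681–689.
13. Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., *2* (1992), 43–54.
14. O. L. Mangasarian, *Solution of symmetric linear complementarity problems by iterative methods*, J. Optim. Theory Appl., *22* (1977), 465–485.
15. T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., *6* (1954), 393–404.
16. T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., *17* (1965), 533–540.
17. A. M. Ostrowski, *On the linear iteration procedures for symmetric matrices*, Rend. Mat. e Appl., *14* (1954), 140–163.
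18. J.-S. Pang, *Necessary and sufficient conditions for the convergence of iterative methods for the linear complementarity problem*, J. Optim. Theory Appl., *42* (1984), 1–17.
19. E. Reich, *On the convergence of the classical iterative method of solving linear simultaneous equations*, Ann. Math. Statist., *20* (1949), 448–451.
20. Ya. G. Sinai, *Billiard trajectories in a polyhedral angle*, Russian Math. Surveys, *33* (1978), 219–220.
21. S. Mozes, *Reflection processes on graphs and Weyl groups*, J. Combin. Theory Ser. A, *53* (1990), 128–142.
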